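\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\uth{\underline{\theta}}
\def\cN{{\cal N}}
\def\cW{{\cal W}}
\def\eps{\epsilon}
\def\one{{\bf 1}}

\title{How difficult is each edge of an Ising ferromagnet to learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a single coupling $\theta_{uv}$ of an arbitrary ferromagnetic Ising model on $p$ spins. Let $\kappa_{uv}$ be the probability that the spins at $u$ and $v$ disagree, and let $\kappa_u=\min_{w\ne u}\kappa_{uw}$. Up to a logarithm, $p^{O(1)}/(\kappa_u\kappa_v)$ samples suffice for a polynomial-time algorithm, and every algorithm needs order $\kappa_{uv}/(\kappa_u\kappa_v)$. Nothing is assumed about degrees, temperature, or the rest of the model, which may be far harder to learn. Both dependences on the $\kappa$'s are attained, and the bounds match up to a power of $p$ unless $u$ and $v$ themselves almost always agree. The proof also shows that the covariance of every ferromagnet is spectrally within $p^{O(1)}$ of that of its Chow--Liu tree. When all edges have the same known coupling, we give a second algorithm whose sample size is polylogarithmic in $p$, again with no degree bound.
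\end{abstract}

\section{Introduction and main results}

Let $V=[p]$, $p\ge2$, and let $\uth=(\theta_{ij})$ assign a number $\theta_{ij}\ge0$ to each pair of vertices. The \emph{ferromagnet} with couplings $\uth$ is the distribution
\begin{equation}
\mu_{\uth}(x)=\frac1{Z(\uth)}\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,+1\}^V .
\end{equation}
Our question is: \emph{for a given $\uth$ and a given pair $u,v$, how many i.i.d.\ samples are needed to estimate $\theta_{uv}$, and can an efficient algorithm do with that many?}

Bento and Montanari \cite{BM} asked for the complexity of learning as a function of the individual ferromagnet, for the best possible algorithm. They showed that several simple algorithms fail when correlations become long ranged. Later algorithms work at every temperature \cite{Bresler,VMLC,KM}, but their guarantees grow at least exponentially with the width $\max_i\sum_j\theta_{ij}$. This is necessary for the worst model of a given width \cite{SW}. It says little about a particular model: a star has large width and is easy to learn. Guarantees beyond bounded width are known for special classes, such as trees \cite{CL}, graphs with local separators and correlation decay \cite{ATHW}, and spin glasses \cite{GM,CK}.

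In the other direction, the lower bounds of \cite{SW,STDR} use pairs of spins that almost always agree. We show that such pairs control the difficulty locally, edge by edge, and we determine with which exponents. Define
\begin{equation}
\kappa_{uv}=\prob\{x_u\ne x_v\},\qquad \kappa_u=\min_{v\ne u}\kappa_{uv},\qquad \kappa_*=\min_u\kappa_u,\qquad \kappa(X)=\min_{u\in X,\,v\notin X}\kappa_{uv},
\end{equation}
where $X\subseteq V$ is nonempty and $\kappa(V)=1$. We write $a(X)=\sum_{i\in X}a_i$ for a vector $a$, and $\theta(X,Y)=\sum_{i\in X,j\in Y}\theta_{ij}$ for disjoint $X,Y$. Throughout, $\delta\in(0,1/4]$, and $K$ is a numerical constant that may change from line to line.

\subsection{A toy example: three spins}\label{sec:toy}

For $p=3$, let $\pi_0$ be the probability that all spins agree and $\pi_i$ the probability that spin $i$ differs from the other two. Then
\[
\theta_{12}=\frac14\log\frac{\pi_0\pi_3}{\pi_1\pi_2},
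\]
so the cost of estimating $\theta_{12}$ is set by the rarest pattern. In a triangle with three equal strong couplings, $\pi_1=\pi_2=\pi_3=\kappa_*/2$, and the cost is of order $1/\kappa_*$. In a path $1-2-3$ with two equal strong couplings, $\pi_2=\kappa_*^2$, and the cost is of order $1/\kappa_*^2$. In both models all the $\kappa_{uv}$ lie between $\kappa_*$ and $2\kappa_*$.

For large $p$, every single configuration may be exponentially rare, and so may the event that a given spin goes against its neighbors. Nevertheless the triangle and the path remain the two extreme cases.

\subsection{General ferromagnets}

\subsubsection{Maximum likelihood}

The first algorithm reads only the empirical correlations $\widehat C_{ij}=\frac1n\sum_{\ell}x_i^{(\ell)}x_j^{(\ell)}$.

\medskip
\begin{tabular}{lp{0.82\linewidth}}
\hline
\multicolumn{2}{l}{{\sc Likelihood}( correlations $\widehat C$, sample size $n$, confidence $\delta$ )}\\
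\hline
1: & Set $M=\log(np/\delta)$;\\
2: & Maximize $\sum_{i<j}\theta'_{ij}\widehat C_{ij}-\log Z(\uth')$ over $\theta'_{ij}\in[0,M]$, to accuracy $1/n$;\\
3: & Round each coordinate down to a multiple of $1/(np^2)$ and return the result $\hat\uth$.\\
\hline
\end{tabular}
\medskip

\begin{thm}\label{th:upper}
{\sc Likelihood} has a randomized implementation running in time polynomial in $n$, $p$ and $\log(1/\delta)$. For every ferromagnet, with probability at least $1-\delta$, all disjoint nonempty $X,Y\subseteq V$ satisfy
\begin{equation}
\min\big\{1,\,|\hat\theta(X,Y)-\theta(X,Y)|\big\}\le p^K\sqrt{\frac{\log(n/\delta)}{n\,\kappa(X)\,\kappa(Y)}}\, .
\end{equation}
In particular $\theta_{uv}$ is recovered to accuracy $\alpha<1$ once $n/\log(n/\delta)\ge p^{2K}/(\kappa_u\kappa_v\alpha^2)$.
\end{thm}

Thus a part of the model that cannot be learned does not spoil the other couplings. When a group of spins moves as one, its total coupling to another group can still be learned. The converse holds at every model and every pair.

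\begin{thm}\label{th:lower}
For every ferromagnet $\uth$, every $u\ne v$ and every $\alpha\in(0,1]$, there are ferromagnets $\uth^+,\uth^-$ within $\ell_1$ distance $2\alpha$ of $\uth$, with $\theta^+_{uv}-\theta^-_{uv}\ge\alpha$, such that any test between them with both errors at most $1/4$ needs
\begin{equation}
n\ge\frac{\kappa_{uv}}{K\,\kappa_u\kappa_v\,\alpha^2}\, .
\end{equation}
\end{thm}

If $\kappa_{uv}\ge p^{-O(1)}$, the two theorems identify the sample complexity of $\theta_{uv}$ as $1/(\kappa_u\kappa_v\alpha^2)$, up to a logarithm and a power of $p$, however small $\kappa_u$ and $\kappa_v$ are. In general the bounds differ by the factor $\kappa_{uv}\ge\max(\kappa_u,\kappa_v)$. The triangle and the path show that neither can be improved.

For general Ising models, estimation from sufficient statistics is computationally hard \cite{Mont}. Moments of order proportional to the width are known to suffice \cite{Jay}, and that paper suggests that ferromagnets may need fewer. It is a routine consequence of \cite{JS} that the ferromagnetic likelihood can be maximized efficiently. The work in Theorem \ref{th:upper} lies in passing from closeness of distributions to closeness of a coupling.

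\subsubsection{Comparison with a tree}

A \emph{Chow--Liu tree} \cite{CL} of a ferromagnet is a minimum spanning tree for the weights $\kappa_{uv}$. Let $C=\E\,xx^{\sf T}$. Let $C^{\rm tree}$ be the same matrix for the Ising model on this tree that has the same correlations along the tree edges.

\begin{thm}\label{th:tree}
Every ferromagnet satisfies $\;p^{-K}C^{\rm tree}\preceq C\preceq p^K\,C^{\rm tree}$.
\end{thm}

The factor does not depend on the couplings, although the eigenvalues of $C$ can range over arbitrarily many scales. Theorems \ref{th:upper} and \ref{th:tree} both follow from an anticoncentration inequality, which is our main technical result.

\begin{thm}\label{th:ball}
For every ferromagnet the following hold.

\noindent $(a)$ For every $a\in\mathbb R^V$ and nonempty $X\subseteq V$,
\[
\prob\big\{|a\cdot x|\ge p^{-K}|a(X)|\big\}\ge p^{-K}\kappa(X).
\]
$(b)$ For every $Q(x)=q_0+\sum_{i<j}q_{ij}x_ix_j$ with real coefficients, and disjoint nonempty $X,Y\subseteq V$,
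\[
\prob\big\{|Q(x)|\ge p^{-K}|q(X,Y)|\big\}\ge p^{-K}\kappa(X)\kappa(Y).
\]
\end{thm}

With $X=\{u\}$, part $(a)$ says that no linear combination of the other spins predicts $x_u$ more than $p^{O(1)}$ times better than the best single spin. The closest precedent we know is Gaussian: in attractive Gaussian models, one well-chosen neighbor predicts a variable almost as well as all of them \cite{KKMM}. For spins this fails for nonlinear predictors, as the center of a star shows.

\subsubsection{Few samples, when the coupling is known}

With unknown couplings a power of $p$ is unavoidable (Section \ref{sec:ex}). Now take the setting of \cite{BM}: $\theta_{ij}=\theta$ on the edges of an unknown graph $G$, $\theta_{ij}=0$ otherwise, and $\theta>0$ is known. Here the power of $p$ can be removed, at the price of a worse exponent of $\kappa_*$.

The algorithm applies interaction screening \cite{VMLC} to random clusters built from the edges already found. Put $\rho=1-e^{-2\theta}$ and $\eta=\eps^6/300$.

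\medskip
\begin{tabular}{lp{0.82\linewidth}}
\hline
\multicolumn{2}{l}{{\sc Peeling}( samples $\{x^{(\ell)}\}$, parameter $\eps$ )}\\
\hline
1: & Set $U=V$, $F=\emptyset$. Split the samples into $\lceil\log_2p\rceil$ batches. For each batch in turn, while $|U|\ge2$, do steps 2--6. Then return $F$.\\
2: & In each sample, open every edge of $F$ whose end spins agree, independently with probability $\rho$. Let $\xi_v=1$ if no open path joins $v$ to $U\setminus v$, and $\xi_v=0$ otherwise;\\
3: & For each $v\in U$, let $\widehat\Lambda_v(w)$ be the batch average of $\xi_v\,e^{-x_v\,w\cdot x}$, for $w$ in $\cW=\{w\in[0,\theta]^{U\setminus v}:\|w\|_1\le\log(1/\eps)\}$;\\
4: & Fix the coordinates of $w$ one at a time. Among free $u$ and $b\in\{0,\theta\}$, find the pair for which $\min_{\cW}\widehat\Lambda_v$, subject to the earlier choices and $w_u=b$, is largest, and fix $w_u=\theta-b$. (Minima are computed within $\eta$, and $\min\emptyset=\infty$.)\\
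5: & Accept $v$ if the result $\hat w$ has $\widehat\Lambda_v(\hat w)\ge\eps/2$ and $\|\nabla\widehat\Lambda_v(\hat w)\|_\infty\le\eta$;\\
6: & For all accepted $v$, add to $F$ the edges $vu$ with $\hat w_u=\theta$, and remove $v$ from $U$.\\
\hline
\end{tabular}
\medskip

\begin{thm}\label{th:peel}
For every $G$, $\theta$ and $0<\eps\le\min\{\theta,(\kappa_*/(24\log p))^{32}\}$, {\sc Peeling} returns $G$ with probability at least $1-\delta$, in time polynomial in $n$ and $p$, provided $n\ge K\eps^{-16}\log p\,\log(p/\delta)$. Hence $N^K\log(1/\delta)$ samples suffice, where $N=(\log p)/(\rho\kappa_*)$.

Conversely, suppose $G$ has a vertex of degree at least two. Any algorithm that succeeds with probability $3/4$ on $G$, and on each graph differing from $G$ in one edge, needs $n\ge N^{1/4}/3$.
\end{thm}

\section{Examples and limitations}\label{sec:ex}

\emph{Hubs and cliques.} Take any tree with all couplings equal to $1$, and glue a clique of $p/2$ vertices, with the same couplings, onto one leaf. The width is of order $p$, and $\kappa_*$ is exponentially small. Yet $\kappa_u=1/(1+e^2)$ for every $u$ outside the clique, whatever its degree. Theorem \ref{th:upper} recovers all couplings among these vertices from polynomially many samples.

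\emph{A power of $p$ is needed.} Take a star with center $u$, $m$ leaves and unit couplings, and one more vertex $v$. Join $v$ either to $u$ with coupling $\alpha\le1$, or to every leaf with coupling $\gamma=\alpha/(m\tanh1)$. The energies differ by $x_v(\alpha x_u-\gamma\sum_{\rm leaves}x_i)$, whose second moment is $O(\alpha^2/m)$. The computation in the proof of Theorem \ref{th:lower} shows that order $p/\alpha^2$ samples are needed, although $\kappa_*$ is bounded below.

\emph{Ferromagnetism is needed.} On four spins with all couplings $-\beta$, the correlations tend to $-1/3$ as $\beta\to\infty$, while $x_1+\dots+x_4=0$ with probability tending to one. The covariance becomes singular, and a common shift of the couplings becomes invisible.

Nonnegative external fields are covered by adding one spin equal to $+1$ and multiplying each sample by a fair sign. Our values of $K$ are very large and we have not optimized them. We do not know whether $O(\log p)$ samples suffice in Theorem \ref{th:peel} for fixed $\theta$ and $\kappa_*$.

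\section{Proofs}

We use the Edwards--Sokal coupling. Given $x$, open each pair $ij$ with $x_i=x_j$ independently with probability $1-e^{-2\theta_{ij}}$. The components of the open graph are the \emph{clusters}, and $\Gamma_v$ is the vertex set of the cluster of $v$. The following facts are standard \cite{Grimmett}.
\begin{itemize}
\item[(F1)] Given the open graph, the clusters carry independent fair signs. In particular all moments $\E\prod_{i\in A}x_i$ are nonnegative.
\item[(F2)] The open graph is positively associated (FKG) and stochastically increasing in $\uth$. In particular $\kappa_{uv}=\frac12\prob\{v\notin\Gamma_u\}$ is nonincreasing in $\uth$, and $\kappa_{uv}\le e^{-2\theta_{uv}}$.
\item[(F3)] Given $\Gamma_v=\Gamma$, the sign $x_v$ is fair and independent of the configuration on $V\setminus\Gamma$, which is that of the ferromagnet with $\Gamma$ deleted.
\end{itemize}
Conditioning $x$ to be constant on each part of a partition gives a ferromagnet on the parts.

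For $A\subseteq S\subseteq V$, let $\mu_S(A)$ be the probability that $x=-1$ on $A$ and $x=+1$ on $S\setminus A$. Set
\[
f_S(A)=\log\frac{\mu_S(\emptyset)}{\mu_S(A)} .
\]
Then $f_S(A)=f_S(S\setminus A)\ge0$ and $\mu_S(\emptyset)\le1/2$. We call $A$ \emph{proper} if $\emptyset\ne A\ne S$. For $v\in U$, let $D_v^U$ be the event $\Gamma_v\cap U=\{v\}$.

\subsection{Proof of Theorem \ref{th:ball}}

The function $f_S$ is the free energy of a domain wall. We show that it behaves like the cut function of a graph, even though the spins outside $S$ have been summed over. Part $(i)$ of the first lemma is a positive-temperature form of the monogamy inequality for minimum cuts \cite{HHM}. It comes from the four-replica rotation of Ellis and Monroe \cite{EM}.

\begin{lemma}\label{le:mono}
$(i)$ Let $A_1,A_2,A_3\subseteq S$. Let $W_0,\dots,W_3$ be the four cells of their Venn diagram in $S$ whose points lie in an even number of them. Then $\sum_kf_S(W_k)\le\sum_jf_S(A_j)$. In particular, taking $A_3=\emptyset$, $f_S$ is submodular.

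\noindent$(ii)$ If $A\subseteq S\subseteq U$, then $f_U(A)+f_U(S\setminus A)-f_U(S)\le2f_S(A)$.

\noindent$(iii)$ If $u\ne v$, $u'\ne u$ and $v'\ne v$, then $\prob\{x_u\ne x_{u'},\,x_v\ne x_{v'}\}\le4\kappa_{uu'}\kappa_{vv'}/\kappa_{uv}$.
\end{lemma}

The second lemma is an analogue of the bound on the number of near-minimum cuts in \cite{KS}.

\begin{lemma}\label{le:count}
Suppose $f_S(A)\ge L>0$ for all proper $A$. For $t\ge L$, the number $N(t)$ of proper $A$ with $f_S(A)\le t$ satisfies
\[
N(t)\le\sum_{1\le i\le4t/L}\binom{|S|}{i}\le p^{4t/L}.
\]
If $L\ge8\log p$, then for all $\lambda\ge L$ we have $\sum_{A:f_S(A)\ge\lambda}\mu_S(A)\le p^{4\lambda/L}e^{-\lambda}$.
\end{lemma}

It follows that in any set of vertices, most are separated from all the others reasonably often.

\begin{lemma}\label{le:iso}
Let $\eps_*=\max\{(\kappa_*/p^8)^4,\,(\kappa_*/(24\log p))^{32}\}$. In every nonempty $U\subseteq V$, more than half of the vertices $v$ satisfy $\prob(D_v^U)\ge\eps_*$.
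\end{lemma}

This gives a crude form of Theorem \ref{th:ball}$(a)$, with the global quantity $\kappa_*$ and the wrong exponent.

\begin{lemma}\label{le:crude}
For every $a\in\mathbb R^V$, $\;\prob\{|a\cdot x|\ge\|a\|_1/(2p^2)\}\ge\kappa_*^4/(4p^{34})$.
\end{lemma}

The last lemma repairs both defects. It allows us to merge spins at any chosen scale $s$, even if the numbers $\kappa_{uv}$ have no gap near $s$.

\begin{lemma}\label{le:atoms}
Let $0<s\le p^{-300}$. There is a partition of $V$ into \emph{blocks}, and a finer partition into \emph{atoms}, with the following properties. Let $\cN$ be the event that $x$ is constant on every atom.

\noindent$(i)$ If $u,v$ are in the same atom, then $\kappa_{uv}\le s$. Hence $\prob(\cN)\ge1-ps\ge1/2$.

\noindent$(ii)$ If $u,v$ are in different atoms, then $\prob\{x_u\ne x_v,\ \cN\}\ge p^{-130}\max(\kappa_{uv},s)$.

\noindent$(iii)$ Let $u,v$ be in the same block $T$, with $\kappa_{uv}\ge s^4$. Let $A$ minimize $f_T$ among the sets separating $u$ from $v$. With probability at least $p^{-130}\kappa_{uv}$, $x$ takes one value on $A$ and the opposite value on $T\setminus A$, and is constant on every atom outside $T$.
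\end{lemma}

We also use the Gomory--Hu theorem \cite{GH}, in its form for symmetric submodular functions $f$ on the subsets of $T$ \cite{GR,Queyranne}. It gives a tree on $T$ such that, for each tree edge $uv$, the two components obtained by deleting $uv$ minimize $f$ among the sets separating $u$ from $v$.

\begin{proof}(Theorem \ref{th:ball}$(a)$.)
Apply Lemma \ref{le:atoms} with $s=p^{-300}\kappa(X)^{1/4}$. Let $b=\sum_B|a(B)|$, where $B$ runs over the atoms.

Suppose first that $b\ge|a(X)|/p$. Given $\cN$, the atoms form a ferromagnet on at most $p$ vertices, and any two of them disagree with probability at least $p^{-130}s$. Lemma \ref{le:crude} gives
\[
\prob\Big\{|a\cdot x|\ge\frac b{2p^2}\Big\}\ge\frac12\cdot\frac{(p^{-130}s)^4}{4p^{34}}\ge p^{-K}\kappa(X).
\]
(If there is only one atom, then $|a\cdot x|=b$ on $\cN$.)

Suppose now that $b<|a(X)|/p$. In each block $T$ take a Gomory--Hu tree of $f_T$, with a root $r$. For a tree edge $e$, let $A_e$ be the side not containing $r$. Then
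\[
\one_{X\cap T}=\one_X(r)\,\one_T+\sum_e\pm\one_{A_e},
\]
where the sum is over the tree edges with exactly one end in $X$. Summing over blocks, $|a(X)|\le b+\sum_e|a(A_e)|$, with at most $p-1$ terms in the last sum. So one such edge $e=uv$, in some block $T$, has $|a(A_e)|\ge|a(X)|/p$.

This edge has $\kappa_{uv}\ge\kappa(X)\ge s^4$. The event of Lemma \ref{le:atoms}$(iii)$ for $A_e$ therefore has probability at least $p^{-130}\kappa(X)$. On that event,
\[
|a\cdot x|\ge2|a(A_e)|-|a(T)|-\sum_{B\not\subseteq T}|a(B)|\ge2|a(A_e)|-b\ge|a(X)|/p.\qedhere
\]
\end{proof}

\begin{proof}(Theorem \ref{th:ball}$(b)$.)
Let $h=p^{-K}$ be the factor in part $(a)$, which also holds trivially for a single spin. We may assume $q(X,Y)\ne0$.

First let $Y=\{v\}$. Put $a_i=q_{iv}$ for $i\ne v$, and $a_v=-\sum_{i\ne v}q_{iv}$. Then $a(X)=q(X,v)$. Writing $x_\Gamma$ for the sign of a cluster $\Gamma$,
\[
a\cdot x=\sum_{\Gamma\not\ni v}q(\Gamma,v)(x_\Gamma-x_v).
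\]
Call $\Gamma$ heavy if $v\notin\Gamma$ and $|q(\Gamma,v)|\ge h|q(X,v)|/(2p)$. By $(a)$, a heavy cluster exists with probability at least $h\kappa(X)$. So for some vertex $i$, the cluster $\Gamma_i$ is heavy with probability at least $h\kappa(X)/p$.

Condition on $\Gamma_i=\Gamma$ for a heavy $\Gamma$. Then
\[
Q(x)=Q_0(x_{V\setminus\Gamma})+x_\Gamma\sum_{j\notin\Gamma}q(\Gamma,j)x_j .
\]
By (F3) we may apply $(a)$ to the ferromagnet on $V\setminus\Gamma$, where $\kappa(\{v\})$ is at least $\kappa_v$ by (F2). Thus the last sum has modulus at least $h|q(\Gamma,v)|$ with probability at least $h\kappa_v$. For at least one of the two values of $x_\Gamma$, $|Q|$ is at least that modulus. Therefore
\[
\prob\Big\{|Q|\ge\frac{h^2}{2p}|q(X,v)|\Big\}\ge\frac{h^2}{2p}\,\kappa(X)\kappa_v .
\]

For general $Y$, assume by symmetry that $\kappa(Y)\le\kappa(X)$. Apply Lemma \ref{le:atoms} with $s=p^{-300}\kappa(Y)$. By $(i)$, both $X$ and $Y$ are unions of atoms, and some atom $B\subseteq Y$ has $|q(X,B)|\ge|q(X,Y)|/p$. Given $\cN$, $Q$ is a quadratic in the spins of the atoms, with coefficients $q(B',B'')$. By $(ii)$, in this ferromagnet the parameter $\kappa$ of $X$ is at least $p^{-130}\kappa(X)$, and that of $B$ is at least $p^{-430}\kappa(Y)$. The previous case and $\prob(\cN)\ge1/2$ finish the proof.
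\end{proof}

\subsection{Proofs of Theorems \ref{th:upper}, \ref{th:lower} and \ref{th:tree}}

\begin{proof}(Theorem \ref{th:upper}.)
Let $H^2(\mu,\mu')=1-\sum_x\sqrt{\mu(x)\mu'(x)}$. The function $Q=\log(\mu_{\uth'}/\mu_{\uth})$ is a quadratic with $q_{ij}=\theta'_{ij}-\theta_{ij}$. Also $H^2=\frac12\E(1-e^{Q/2})^2\ge\frac1{18}\E\min(1,Q^2)$. Theorem \ref{th:ball}$(b)$ gives, for every $\uth'$,
\begin{equation}\label{eq:stab}
H^2(\mu_{\uth},\mu_{\uth'})\ge p^{-K}\kappa(X)\kappa(Y)\min\big\{1,|\theta'(X,Y)-\theta(X,Y)|\big\}^2 .
\end{equation}
The remaining steps are standard.

Jerrum and Sinclair \cite{JS} approximate $\log Z$ of any ferromagnet within $\zeta$, with failure probability $\delta'$, in time polynomial in $p$, $1/\zeta$ and $\log(1/\delta')$. The objective in step 2 is concave, with first partial derivatives bounded by $2$ and second ones by $1$. Forward differences therefore give its gradient to any inverse polynomial accuracy. Projected gradient ascent then completes step 2 in polynomial time, except with probability $\delta/3$. Step 3 costs a further $1/n$. So the log-likelihood of the whole sample at $\hat\uth$ is within $2$ of its maximum over the box.

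Let $\bar\mu$ be the ferromagnet with couplings $\min(\theta_{ij},M)$. If all truncated pairs agree in $x$, then $\mu_{\uth}(x)\ge\bar\mu(x)$. By (F2), the total variation distance between the two laws, and hence $H^2$, is at most $p^2e^{-2M}=\delta^2/n^2$. Outside an event of probability $\delta/3$ we may thus assume that the samples come from $\bar\mu$.

By Markov's inequality for the square root of the likelihood ratio, a fixed $\mu'$ has log-likelihood at least that of $\bar\mu$ minus $2$ with probability at most $\exp(1-nH^2(\bar\mu,\mu'))$. There are at most $(Mnp^2+1)^{p^2}$ possible outputs. A union bound and the triangle inequality for $H$ give $H^2(\mu_{\uth},\mu_{\hat\uth})\le Kp^2\log(np/\delta)/n$ with probability at least $1-\delta$. Now use \eqref{eq:stab}.
\end{proof}

\begin{proof}(Theorem \ref{th:lower}.)
Take any $u'\ne u$ and $v'\ne v$. Obtain $\uth^+$ by adding $\alpha$ to the pairs $uv$ and $u'v'$, and $\uth^-$ by adding $\alpha$ to the pairs $uv'$ and $u'v$. A pair with equal ends is ignored. Then $\theta^+_{uv}-\theta^-_{uv}\ge\alpha$, and $\mu_{\uth^+}/\mu_{\uth^-}$ is proportional to $e^{\alpha Q}$ with $Q=(x_u-x_{u'})(x_v-x_{v'})$.

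Let $\pi=\prob\{x_u\ne x_{u'},x_v\ne x_{v'}\}$, so that $\E Q^2=16\pi$. For $t\in[0,1]$, the model $(1-t)\uth^-+t\uth^+$ has density at most $e^4$ with respect to $\mu_{\uth}$. Hence
\[
D(\mu_{\uth^-}\|\mu_{\uth^+})=\alpha^2\int_0^1(1-t)\,{\rm Var}_t(Q)\,dt\le8e^4\alpha^2\pi .
\]
By Pinsker's inequality a test needs $n\ge1/(16e^4\alpha^2\pi)$. Choose $u',v'$ attaining $\kappa_u,\kappa_v$, and apply Lemma \ref{le:mono}$(iii)$. (For the path of Section \ref{sec:toy}, the choice $(u,u',v,v')=(1,2,2,3)$ gives $\pi=\kappa_*^2$.)
\end{proof}

\begin{proof}(Theorem \ref{th:tree}.)
Root the Chow--Liu tree at $r$. For an edge $e=ij$ with $i$ the child, let $X_e$ be the subtree at $i$ and $\kappa_e=\kappa_{ij}$. Put $\Phi(a)=a(V)^2+\sum_e\kappa_e\,a(X_e)^2$. Since
\[
a\cdot x=a(V)x_r+\sum_{e=ij}a(X_e)(x_i-x_j),
\]
Cauchy--Schwarz gives $a^{\sf T}Ca\le4p\,\Phi(a)$. In a minimum spanning tree $\kappa(X_e)=\kappa_e$. So by Theorem \ref{th:ball}$(a)$, each of the $p$ terms of $\Phi(a)$ is at most $p^Ka^{\sf T}Ca$. The tree model is a ferromagnet with the same $\kappa_e$, and it also has $\kappa(X_e)=\kappa_e$. Both bounds therefore hold for $C^{\rm tree}$ as well.
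\end{proof}

\subsection{Proof of Theorem \ref{th:peel}}

\begin{proof}(Upper bound.)
Suppose that, at the start of a round, $F$ is exactly the set of edges of $G$ with an end outside $U$. We show that more than half of $U$ is accepted, and that each accepted vertex gets its true neighbors in $U$. The result then follows by induction on the rounds.

Fix $v\in U$ with $d$ neighbors in $U$, and let $w^*$ be $\theta$ times their indicator. Put $R=\log(1/\eps)$, $\Lambda(w)=\E\,\xi_ve^{-x_vw\cdot x}$ and $\Lambda^*=\Lambda(w^*)$. On $\cW$, the summands of $\widehat\Lambda_v$ and of its partial derivatives are bounded by $1/\eps$ and are $(1/\eps)$-Lipschitz in $w\cdot x$. We apply symmetrization, the contraction inequality \cite{LT} and the bounded differences inequality. With a batch of size $n_0$, they give uniform deviations of at most $K\eps^{-2}\sqrt{\log(p/\delta)/n_0}\le\eta$, for all $v$ and all rounds, with probability $1-\delta$. Assume this event.

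\emph{The population loss.} Given $x$, an edge $vu$ is closed with probability $e^{-\theta(1+x_vx_u)}$. The event $D_v^U$ holds when $\xi_v=1$ and the $d$ edges from $v$ to $U$ are closed. Hence $\Lambda^*=e^{\theta d}\,\prob(D_v^U)$.

Let $G'$ be $G$ without these $d$ edges. Multiplying by $e^{-x_vw^*\cdot x}$ turns the law for $G$ into $Z_{G'}/Z_G$ times the law for $G'$. So $\Lambda^*\le Z_{G'}/Z_G\le1$, by Jensen's inequality and (F1). In $G'$, $\xi_v$ is the indicator of $D_v^U$, and (F3) gives
\begin{equation}\label{eq:cosh}
\Lambda(w)=\Lambda^*\,\E_\nu\cosh\big((w-w^*)\cdot x\big).
\end{equation}
Here $\nu$ is a mixture of ferromagnets on induced subgraphs of $G$ that contain $U\setminus v$.

By Lemma \ref{le:iso}, every nonempty $T\subseteq U\setminus v$ contains a vertex $u(T)$ with $\prob(D^T_{u(T)})\ge\eps$. By (F2) this persists in subgraphs. By (F1), $\E_\nu(a\cdot x)^2\ge\eps\,a_{u(T)}^2$ for all $a$ supported in $T$. Since $\theta\ge\eps$,
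\begin{equation}\label{eq:gap}
\Lambda(w)\ge\Lambda^*(1+\eps^3/2)\quad\text{if $w-w^*$ is supported in $T$ and equals $\pm\theta$ at $u(T)$.}
\end{equation}

\emph{Most vertices are accepted.} Suppose $\prob(D_v^U)\ge\eps$, which holds for more than half of $U$. Then $\Lambda^*\ge\eps$ and $\theta d\le R$, so $w^*\in\cW$. Suppose the choices made so far in step 4 are correct, and let $T$ be the set of free coordinates. A pair $(u,w^*_u)$ has computed minimum at most $\Lambda^*+2\eta$. By \eqref{eq:gap}, the wrong value at $u(T)$ has computed minimum at least $\Lambda^*+\eps^4/2-2\eta$, which is larger. So the selected $b$ is a wrong value, and $\theta-b$ is correct. Thus $\hat w=w^*$. As $\nabla\Lambda(w^*)=0$, the vertex $v$ is accepted.

\emph{No error is accepted.} Step 4 always returns a point of $\cW$. Suppose $\hat w\ne w^*$ is accepted, and let $\psi=\log(\Lambda(\hat w)/\Lambda^*)$. By \eqref{eq:gap} with $T$ the support of $\hat w-w^*$, we have $\psi\ge\eps^3/4$. By \eqref{eq:cosh} and (F1),
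\[
\psi\ge\log\E_\nu e^{w^*\cdot x}-R\ge d\log\cosh\theta-R\ge\eps\theta d/3-R .
\]
As $R\le1/\eps$, this gives $\|\hat w-w^*\|_1\le\theta d+R\le3\psi/\eps+4/\eps^2$. Acceptance implies $\|\nabla\log\Lambda(\hat w)\|_\infty\le8\eta/\eps$. Since $\log\Lambda$ is convex, $\psi\le(8\eta/\eps)(3\psi/\eps+4/\eps^2)$. Hence $\psi\le64\eta/\eps^3<\eps^3/4$, a contradiction.

Finally, each round solves $O(p^3)$ smooth convex programs to accuracy $\eta$, which takes polynomial time.
\end{proof}

\begin{proof}(Lower bound.)
If a non-adjacent pair disagrees with probability $q$, adding that edge moves the law by at most $\rho q\le q$ in total variation. For a pair attaining $\kappa_*$, with its edge removed if present, $q\le e^{2\theta}\kappa_*$. For the ends of a path of length two, likewise, $q\le2e^{-2\theta}$. One of these is at most $\sqrt{2\kappa_*}$, so $n\ge1/(3\sqrt{\kappa_*})$.

Next, changing one edge changes the probability of $n$ samples by a factor of at most $e^{2\theta n}$. Under $G$, the algorithm therefore outputs each of the $\binom p2$ modified graphs with probability at least $\frac34e^{-2\theta n}$. The total is at most $\frac14$ and $p\ge3$, so $n\ge(\log p)/\theta$. Finally $\theta/\rho\le\theta+\frac12\le e^\theta\le\kappa_*^{-1/2}$. Hence $N\le n\kappa_*^{-3/2}\le27n^4$.
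\end{proof}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}(Lemma \ref{le:mono}.)
Let $\varphi(h)=\E e^{h\cdot x}$, an even function on $\mathbb R^V$. Take independent copies $x^0,\dots,x^3$ of $x$. Following \cite{EM}, apply at each site the orthogonal map
\[
\begin{pmatrix}y^0\\y^1\\y^2\\y^3\end{pmatrix}=\frac12
\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\-1&1&1&-1\end{pmatrix}
\begin{pmatrix}x^0\\x^1\\x^2\\x^3\end{pmatrix}.
\]
The sixteen values at a site become the eight vectors $\pm2e_k$ and the eight sign vectors with product $+1$. The latter form a group. Every monomial in $y^0,\dots,y^3$ has a nonnegative sum over each of these two sets.

Given fields $h^0,\dots,h^3$, let $b^0,\dots,b^3$ be their images under the same map. Then
\[
\prod_j\varphi(h^j)=Z^{-4}\sum_y\exp\Big(\sum_k\sum_{i<l}\theta_{il}\,y_i^ky_l^k+\sum_kb^k\cdot y^k\Big).
\]
Expanding the exponential shows that this is a power series in the $b_i^k$ with nonnegative coefficients. It does not decrease when each $b^k_i$ is replaced by $|b_i^k|$. Rotating back, with $c^k=|b^k|/2$ and $c=\sum_kc^k$ coordinatewise, we get
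\begin{equation}\label{eq:EM}
\prod_{j=0}^3\varphi(h^j)\le\prod_{k=0}^3\varphi(c-2c^k).
\end{equation}
Let $\sigma_S^A=\one_{S\setminus A}-\one_A$. As $t\to\infty$, $e^{-t|S|}\varphi(t\sigma_S^A)\to\mu_S(A)$.

$(i)$ Take $h^0=t\sigma_S^\emptyset$ and $h^j=t\sigma_S^{A_j}$. Number the cells so that $W_0$ meets no $A_j$, and $W_k$ is disjoint from $A_k$ for $k\ge1$. At a site of $W_k$, $c^k=t$ and the other three vanish. At the remaining sites of $S$, all four equal $t/2$. So $c-2c^k=t\sigma_S^{W_k}$. In the limit, \eqref{eq:EM} reads $\mu_S(\emptyset)\prod_j\mu_S(A_j)\le\prod_k\mu_S(W_k)$.

$(ii)$ Take $h^0=t\sigma_U^\emptyset$, $h^1=t\sigma_U^{U\setminus S}$ and $h^2=h^3=t\sigma_S^{S\setminus A}$. Then $c^0=t\one_A$, $c^1=t\one_{S\setminus A}$ and $c^2=c^3=\frac t2\one_{U\setminus S}$. In the limit,
\[
\mu_U(\emptyset)\,\mu_U(S)\,\mu_S(A)^2\le\mu_U(A)\,\mu_U(S\setminus A)\,\mu_S(\emptyset)^2 .
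\]

$(iii)$ Call the probability $\pi$. Since $\pi\le\min(\kappa_{uu'},\kappa_{vv'})$, we may assume that both numbers are below $\kappa_{uv}/4$. By the triangle inequality the four vertices are then distinct. Let $S$ be the set they form. Submodularity of $f_S$ gives
\[
\mu_S(uv)\mu_S(uu')\le\mu_S(u)\mu_S(v'),\qquad\mu_S(uv')\mu_S(uu')\le\mu_S(u)\mu_S(v).
\]
Now $\pi=2\mu_S(uv)+2\mu_S(uv')$, $\;2\mu_S(u)\le\kappa_{uu'}$, and $2\mu_S(v)+2\mu_S(v')\le\kappa_{vv'}$. Adding the two inequalities, $2\mu_S(uu')\,\pi\le\kappa_{uu'}\kappa_{vv'}$. Finally $2\mu_S(uu')\ge\kappa_{uv}-\kappa_{uu'}-\kappa_{vv'}\ge\kappa_{uv}/2$.
\end{proof}

For a set function $g$ and disjoint $A,B$, write $I_g(A,B)=g(A)+g(B)-g(A\cup B)$. Suppose $g$ is invariant under complements and satisfies the inequality of Lemma \ref{le:mono}$(i)$. Applying it to $A\cup A'$, $A\cup B$ and $A'\cup B$, for disjoint $A,A',B$, gives
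\begin{equation}\label{eq:super}
I_g(A\cup A',B)\ge I_g(A,B)+I_g(A',B).
\end{equation}

\begin{proof}(Lemma \ref{le:count}.)
Suppose the family $\{A:f_S(A)\le t\}$ shatters a set $T$ with $|T|\ge2$. For $B\subseteq T$ let $g(B)=\min\{f_S(A):A\cap T=B\}$. Then $g\le t$, $g(\emptyset)=0$, $g(\{v\})\ge L$, and $g$ is invariant under complements. It inherits Lemma \ref{le:mono}$(i)$, because taking Venn cells commutes with intersecting with $T$. By \eqref{eq:super},
\[
4g(B)=2I_g(B,T\setminus B)\ge\sum_{v\in T}I_g(\{v\},B_v),
\]
where $B_v$ is whichever of $B$ and $T\setminus B$ does not contain $v$.

Let $B$ be uniformly random. Then $B_v$ is a uniform subset of $T\setminus v$. If $B',B''$ partition $T\setminus v$, invariance under complements gives $I_g(\{v\},B')+I_g(\{v\},B'')=2g(\{v\})$. So the term of $v$ has mean $g(\{v\})$, and $4t\ge|T|L$.

The family thus has VC dimension at most $4t/L$, and the Sauer--Shelah lemma \cite{Sauer} bounds $N(t)$ as stated. If $L\ge8\log p$, then
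\[
\sum_{A:f_S(A)\ge\lambda}\mu_S(A)\le\frac12\int_\lambda^\infty N(t)e^{-t}\,dt\le p^{4\lambda/L}e^{-\lambda}.\qedhere
\]
\end{proof}

\begin{proof}(Lemma \ref{le:iso}.)
Let $L_0=\min\{\log(p^8/\kappa_*),\,8\log(24(\log p)/\kappa_*)\}$, so that $\eps_*=e^{-4L_0}$. Take $S$ with $m=|S|\ge2$, and let $L$ be the minimum of $f=f_S$ over proper subsets. We first show that $L\le L_0$.

If $L\ge8\log p$, Lemma \ref{le:count} with $\lambda=L$ gives $\kappa_*\le p^4e^{-L}$. So in all cases $L\le\log(p^8/\kappa_*)$.

For the second bound we may assume $L\ge2$. With $z=e^{-L/8}$, Lemma \ref{le:count} gives $N(t)\le e^{t/2}((1+z)^m-1)$. Let ${\bf A}$ be the random set of negative spins in $S$. Then
\[
\E e^{f({\bf A})/4}\le1+\frac38\int_L^\infty e^{-3t/4}N(t)\,dt\le1+\frac32e^{-L/4}\big((1+z)^m-1\big)\le e^{mz},
\]
so $\E f({\bf A})\le4mz$.

Refining a partition of $S$ by a set $A$ increases the sum of $f$ over its cells $W$ by $\sum_WI_f(W\cap A,W\setminus A)$. By \eqref{eq:super} and $I_f\ge0$, this is at most $I_f(A,S\setminus A)=2f(A)$. Refine the trivial partition by $k=\lceil2(\log p)/\kappa_*\rceil\le3(\log p)/\kappa_*$ independent copies of ${\bf A}$. With probability at least $1/2$ all cells are singletons, and then the sum is at least $mL$. Hence $mL/2\le8kmz$. This gives $e^{L/8}\le8k$, and so $L\le L_0$.

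Now split $U$ recursively into singletons, always dividing a set $S$ along a proper minimizer of $f_S$. There are $|U|-1$ splits and $f_U(U)=0$. Lemma \ref{le:mono}$(ii)$ gives
\[
\sum_{v\in U}f_U(\{v\})\le2(|U|-1)L_0 .
\]
So more than half of the vertices have $f_U(\{v\})\le4L_0$.

Let $J$ be the number of clusters meeting $U$. The function $2^{-J}$ is increasing in the open graph, and $D_v^U$ is decreasing. By (F1) and (F2),
\[
\mu_U(\{v\})=\E[2^{-J};D_v^U]\le\E[2^{-J}]\,\prob(D_v^U)=\mu_U(\emptyset)\,\prob(D_v^U).
\]
Thus $\prob(D_v^U)\ge e^{-f_U(\{v\})}$.
\end{proof}

\begin{proof}(Lemma \ref{le:crude}.)
We use Theorem 2.1 of van den Berg, H\"aggstr\"om and Kahn \cite{BHK}. It concerns a random-cluster measure with cluster weight at least $1$ (here $2$), conditioned on the absence of an open path between two disjoint vertex sets. It states that functions which increase with the open edge cluster of the first set, and decrease with that of the second, are positively correlated.

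Take the sets $\{v\}$ and $U\setminus v$. Let $D$ be the event that all vertices of $U$ lie in different clusters. Given $D_v^U$, this event is decreasing in the edge cluster of $U\setminus v$. Hence $\prob(i\in\Gamma_v\mid D_v^U)\le\prob(i\in\Gamma_v\mid D)$. On $D$ these events are disjoint for different $v$, so
\begin{equation}\label{eq:col}
\sum_{v\in U}\prob(i\in\Gamma_v\mid D_v^U)\le1\qquad\text{for every }i .
\end{equation}
This is the argument of Kozma and Nitzan \cite[Lemma 2]{KN} for percolation.

Let $a\ne0$, $\eps=(\kappa_*/p^8)^4$ and $t=\|a\|_1/(2p^2)$. Let $q$ be the probability that some cluster has $|a(\Gamma)|\ge t$. Put $U_0=V$, let $W_k$ be the set of $v\in U_k$ with $\prob(D_v^{U_k})\ge\eps$, and put $U_{k+1}=U_k\setminus W_k$. By Lemma \ref{le:iso}, $U_k$ is empty once $2^k>p$. For $v\in W_k$,
\[
\Big|a_v+\sum_{i\notin U_k}a_i\,\prob(i\in\Gamma_v\mid D_v^{U_k})\Big|=\big|\E[a(\Gamma_v)\mid D_v^{U_k}]\big|\le\beta:=t+\frac{q\|a\|_1}{\eps}.
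\]
Let $m_k=\sum_{i\notin U_k}|a_i|$. Summing over $W_k$ and using \eqref{eq:col} gives $m_{k+1}\le2m_k+|W_k|\beta$. Hence $\|a\|_1\le p^2\beta$, that is, $q\ge\eps/(2p^2)$. If a cluster has $|a(\Gamma)|\ge t$, at least one of its two signs makes $|a\cdot x|\ge t$.
\end{proof}

\begin{proof}(Lemma \ref{le:atoms}.)
Put $\ell=\log(1/s)\ge300\log p$. The blocks are the components of the graph joining $u,v$ when $\kappa_{uv}<\sqrt s$. On a block $T$, $x$ is nonconstant with probability at most $p\sqrt s$. So $\mu_T(\emptyset)\ge1/4$, and every proper $A$ has
\[
f_T(A)\ge-\log(2p\sqrt s)\ge\ell/4\ge8\log p .
\]
For distinct $u,v\in T$, let $\lambda_{uv}$ be the minimum of $f_T$ over the sets separating them. Lemma \ref{le:count} with $L=\ell/4$ gives
\begin{equation}\label{eq:lam}
\kappa_{uv}\le p^{16\lambda_{uv}/\ell}\,e^{-\lambda_{uv}}\le e^{-\lambda_{uv}/2}.
\end{equation}
Let $\ell'=\ell+32\log p\le2\ell$. Put two vertices of a block in the same atom if $\lambda_{uv}>\ell'$. This defines a partition, since $\lambda_{uw}\ge\min(\lambda_{uv},\lambda_{vw})$. The middle term of \eqref{eq:lam} decreases in $\lambda_{uv}$ and is at most $s$ at $\ell'$. This proves $(i)$.

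Now let $u,v\in T$ have $\lambda=\lambda_{uv}\le8\ell$, attained by $A$. Let $E_A$ be the event described in $(iii)$. By \eqref{eq:lam}, $\kappa_{uv}\le p^{128}e^{-\lambda}$. The required pattern on $T$ has probability $2\mu_T(A)\ge e^{-\lambda}/2$, and it forces $x_u\ne x_v$.

If $x$ is nonconstant on an atom outside $T$, then $x_i\ne x_j$ for one of at most $p$ fixed pairs $i,j$, each with $\kappa_{ij}\le s$ and $\kappa_{ui}\ge\sqrt s$. By Lemma \ref{le:mono}$(iii)$, this occurs together with $x_u\ne x_v$ with probability at most
\[
4p\,\kappa_{uv}\sqrt s\le4p^{129-150}e^{-\lambda}\le e^{-\lambda}/4 .
\]
Therefore
\begin{equation}\label{eq:EA}
\prob(E_A)\ge e^{-\lambda}/4\ge p^{-130}\kappa_{uv}.
\end{equation}
If $\kappa_{uv}\ge s^4$, then $\lambda\le8\ell$ by \eqref{eq:lam}. This proves $(iii)$.

For $(ii)$, first let $u,v$ lie in different atoms of one block $T$. Then $f_T(A)=\lambda\le\ell'$, so $A$ splits no atom of $T$, and $E_A\subseteq\cN\cap\{x_u\ne x_v\}$. Now use \eqref{eq:EA}, noting that $e^{-\lambda}/4\ge p^{-34}s$. If $u,v$ lie in different blocks, then $\kappa_{uv}\ge\sqrt s$, and the probability in $(ii)$ is at least $\kappa_{uv}-ps\ge\kappa_{uv}/2$.
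\end{proof}

\end{document}
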